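\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{dsfont}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\Exp}{\mathbb{E}}
\newcommand{\one}{{\mathds 1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tf}{\widehat{f}}
\newcommand{\tG}{\widehat{G}}
\newcommand{\eps}{\varepsilon}

\title{The Constant in Chang's Inequality beyond the Boolean Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Chang's lemma, a set of density $\alpha$ in a finite abelian group has at most $2\rho^{-2}\ln(1/\alpha)$ dissociated characters of bias at least $\rho$. The constant $2$ is tight on the Boolean cube, and we show that elements of order two are the reason. We find the best constant as $\rho,\alpha\to0$ in every sufficiently large abelian group; in cyclic groups it is $1$. For groups of odd order, the best constant valid for all $\rho$ lies between $1.5$ and $1.59$, and the leading coefficient in the bound for highly biased characters drops from $1$ to exactly $1/\sum_{k\ge1}\sin^2(\pi/2^k)=0.589\ldots$
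\end{abstract}

\section{The constant}

Let $G$ be a finite abelian group, with characters $\chi_\lambda$ indexed by the dual group $\tG$, which we write additively. Let $A\subseteq G$ have size $\alpha|G|>0$, and let $f=\one_A$. The \emph{bias} of $\lambda$ is
\[
b(\lambda)=\frac{|\tf(\lambda)|}{\alpha}=\Big|\Exp_{x\in A}\chi_\lambda(x)\Big| \, .
\]
A set $\Lambda=\{\lambda_1,\dots,\lambda_d\}\subseteq\tG$ is \emph{dissociated} if its $2^d$ subset sums are distinct. In $\F_2^n$ this is linear independence. We call $\Lambda$ \emph{$\rho$-large} if it is dissociated and all its members have bias at least $\rho$. The constants in our $O(\cdot)$ notation are absolute.

Chang's inequality~\cite{talagrand,chang} says that a dissociated set satisfies
\begin{equation}
\label{eq:chang}
\sum_{j=1}^d b(\lambda_j)^2\le 2\ln\frac1\alpha \, ,
\end{equation}
so that a $\rho$-large set has $d\le2\rho^{-2}\ln(1/\alpha)$. Impagliazzo, Moore and Russell~\cite{imr} used entropy to prove~\eqref{eq:chang} on the cube, where the $2$ is tight. For a basis of highly biased characters they also showed that
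\begin{equation}
\label{eq:biased}
\ln(2^d\alpha)\le\sum_{j=1}^d\delta_j(1-\ln\delta_j) \, ,
\qquad\text{where } \delta_j=\frac{1-b(\lambda_j)}2 \, .
\end{equation}
On the cube, Yu~\cite{yu} has since found the sharp form of the bound on $d$, and that of~\eqref{eq:chang} for sufficiently small $\alpha$. Chang's own setting, however, is a cyclic group. There the best constant we know of is again $2$, which Green and Ruzsa~\cite[Proposition 3.2]{green-ruzsa} proved for all $G$. The constructions of Green~\cite{green} and Shkredov~\cite{shkredov} match it up to a constant factor.

We ask how far~\eqref{eq:chang} and~\eqref{eq:biased} can be improved in groups other than the cube. This section settles the constant in the bound on $d$ when $\rho$ and $\alpha$ are small and $G$ is large. Section~\ref{sec:example} builds examples in cyclic groups from the powers of two. Section~\ref{sec:variations} shows that, among groups of odd order, these examples come within $6\%$ of the best uniform constant, and give the right leading coefficient in~\eqref{eq:biased}.

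Define angles $\theta_j(x)$ by $e^{\mathrm{i}\theta_j(x)}=\omega_j\chi_{\lambda_j}(x)$, choosing the phase $\omega_j$ so that $\Exp_{x\in A}\cos\theta_j=b(\lambda_j)$. Then $|\Exp_{x\in A}\cos k\theta_j|\le b(k\lambda_j)$ for every integer $k$. In place of the subadditivity of entropy we use the fact that relative entropy with respect to a Riesz product is nonnegative. The case $k=1$ of the next lemma is standard; see~\cite{green-ruzsa,lee}. Our gains come from applying it to several dilates of $\Lambda$ at once. Dilates were used for related purposes by Salem and Zygmund~\cite{salem-zygmund} and by Hare and Yang~\cite{hare-yang}.

\begin{lemma}
\label{lem:riesz}
Let $\Lambda$ be dissociated, let $k$ be prime to $|G|$, and let $a_1,\dots,a_d\in[0,1]$. Then
\[
\sum_{j=1}^d\Exp_{x\in A}\ln(1+a_j\cos k\theta_j)\le\ln\frac1\alpha \, .
\]
\end{lemma}

\begin{proof}
Multiplication by $k$ is an automorphism of $\tG$, so $k\Lambda$ is dissociated. Expanding the nonnegative function $R=\prod_j(1+a_j\cos k\theta_j)$ in characters therefore shows that its mean on $G$ is $1$. Hence $\Exp_A\ln R\le\ln\Exp_AR\le\ln(1/\alpha)$.
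\end{proof}

Let $h(p)=-p\ln p-(1-p)\ln(1-p)$. Since $\ln(1+az)$ lies above its chord on $[-1,1]$,
\begin{equation}
\label{eq:chord}
\Exp_{x\in A}\ln\big(1+b(\lambda_j)\cos\theta_j\big)\ge\ln2-h(\delta_j)\ge\frac{b(\lambda_j)^2}2 \, .
\end{equation}
This recovers~\eqref{eq:chang} and~\eqref{eq:biased} in every group. But the chord is a good estimate only when $\cos\theta_j$ is close to $\pm1$, and then $2\lambda_j$ is highly biased. We now count how often that can happen.

\begin{theorem}
\label{thm:rank}
Suppose that $2x=0$ has exactly $2^r$ solutions in $G$. For $\rho,\alpha\in(0,1)$ put $X=\rho^{-2}\ln(1/\alpha)$, and let $D$ be the largest size of a $\rho$-large set over all $A\subseteq G$ of density at least $\alpha$. Then
\[
D\le\big(1+O(\sqrt\rho)\big)X+\min(X,r/2) \, .
\]
Conversely, let $\eps>0$. If $\rho$ and $\alpha$ are small enough in terms of $\eps$, and $|G|$ is large enough in terms of $\eps$, $\rho$ and $\alpha$, then
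\[
D\ge(1-\eps)X+\min(X,r/2) \, .
\]
\end{theorem}

\begin{proof}
For the upper bound we may assume that $A$ has density exactly $\alpha$. Let $\Lambda$ be $\rho$-large. Since $d\le2X$ by~\eqref{eq:chang}, it is enough to show that $d\le X+r/2+O(\sqrt\rho)X$ for small $\rho$.

Let $B=\{j:b(2\lambda_j)>\sqrt\rho\}$. If $j\notin B$ then
\[
\Exp_{x\in A}\ln(1+2\rho\cos\theta_j)\ge2\rho^2-\rho^2(1+\sqrt\rho)-O(\rho^3)=\rho^2\big(1-O(\sqrt\rho)\big) \, .
\]
Using~\eqref{eq:chord} for $j\in B$, Lemma~\ref{lem:riesz} gives $d\le X+|B|/2+O(\sqrt\rho)X$.

To bound $|B|$, note that doubling is $2^r$-to-one on $\tG$, so the sums $\sum_{j\in S}2\lambda_j$ with $S\subseteq B$ take at least $2^{|B|-r}$ values. Give $S$ the weight $\sum_{j\in S}2^j$, and let $\mathcal F$ consist of the lightest $S$ for each value. Suppose that $\mathcal F$ shatters $T$, meaning that every subset of $T$ is $S\cap T$ for some $S\in\mathcal F$. Then the $2\lambda_j$ with $j\in T$ have distinct subset sums. For if $U,U'\subseteq T$ had the same sum and $U'$ were lighter, we could take $S\in\mathcal F$ with $S\cap T=U$ and replace it by the lighter set $(S\setminus U)\cup U'$. So~\eqref{eq:chang} gives $|T|\le2\rho X$. By the Sauer--Shelah lemma~\cite{sauer,shelah},
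\[
2^{|B|-r}\le|\mathcal F|\le\sum_{k\le2\rho X}\binom{|B|}k\le\rho^{-2\rho X}(1+\rho)^{|B|}\le(e/\rho)^{2\rho X} \, .
\]
Thus $|B|\le r+O(\sqrt\rho)X$, and the upper bound follows.

We prove the lower bound with $5\eps$ in place of $\eps$, for small $\eps$. Let
\[
Y=(1-\eps)X \, ,\qquad m=\min(r,\lfloor2Y\rfloor) \, ,\qquad n=\lfloor Y-m/2\rfloor \, ,
\]
and then replace $m$ or $n$ by $0$ if it is less than $\eps X$. We have $m/2+n\le Y$ and $m+n\ge(1-5\eps)X+\min(X,r/2)$. Let $\xi_1,\dots,\xi_m$ be uniform signs, and let $\zeta_1,\dots,\zeta_n$ be uniform on the unit circle or on the $p$th roots of unity for an odd prime $p$, with all of these independent. Let $E$ be the event that
\[
\sum_j\xi_j>\rho m\qquad\text{and}\qquad\sum_j\operatorname{Re}\zeta_j>\rho n \, ,
\]
where we omit a condition if its sum is empty. By symmetry, every $\xi_j$ and every $\operatorname{Re}\zeta_j$ has mean greater than $\rho$ given $E$.

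Kolmogorov's lower bound~\cite[Lemma 8.1]{ledoux-talagrand} says that a sum of independent centered variables in $[-1,1]$, of total variance $v$, exceeds $s$ with probability at least $\exp(-(1+\eps)s^2/2v)$, provided that $s/\sqrt v$ is large enough and $s/v$ is small enough in terms of $\eps$. Our two sums have variances $m$ and $n/2$, so $s/\sqrt v\ge\sqrt{\eps\ln(1/\alpha)}$ and $s/v\le2\rho$. Therefore
\[
\Pr[E]\ge\exp\big(-(1+\eps)\rho^2(m/2+n)\big)\ge\alpha^{1-\eps^2}>\alpha \, .
\]

It remains to realize these variables as characters of $G$, and to let $A$ be the set where $E$ holds. For the $\xi_j$ take $m$ independent characters of order $2$. If $n=0$ we are done. If $\tG$ contains $\Z_p^n$ for an odd prime $p$, a basis of that subgroup gives the $\zeta_j$. Otherwise, since $n>0$ forces $r<2X$, the group $\tG$ is a product of fewer than $2X$ cyclic groups and has an element $\gamma$ of order $N\ge|G|^{1/(2X)}$. For the $\zeta_j$ take $M\gamma,M^2\gamma,\dots,M^n\gamma$, where $M=\lfloor N^{1/(n+1)}\rfloor$. For each fixed nonzero $(c_j)\in\Z^n$ we have $0<|2\sum_jc_jM^j|<N$ once $|G|$ is large, so $\sum_jc_jM^j\gamma$ is not a sum of characters of order $2$. Hence our $m+n$ characters are dissociated for large $|G|$, and by Weyl's criterion their joint law tends to the uniform law on $\{\pm1\}^m$ times the $n$-torus. The boundary of $E$ has measure zero there, so the density and the biases of $A$ eventually exceed $\alpha$ and $\rho$.
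\end{proof}

A cyclic group has $r\le1$, so its constant is $1+o(1)$. The same is true for the covering form of Chang's lemma, which asks for a set whose $\{0,\pm1\}$-combinations include every $\lambda$ of bias at least $\rho$. A maximal $\rho$-large set is such a cover. In the other direction, fewer than $n$ elements cannot cover $M\gamma,\dots,M^n\gamma$ when $|G|$ is large, since that would give a relation among them with coefficients bounded in terms of $n$.

\section{Powers of two}
\label{sec:example}

One might now hope that~\eqref{eq:chang} holds with constant $1$ in $\Z_p$. It does not, because the binary digits of $x/p$ imitate a cube. For $u$ uniform in $[0,1]$, let
\[
S_d(u)=\sum_{j=0}^{d-1}\cos(2\pi2^ju) \, ,\qquad
P(t)=\lim_{d\to\infty}\frac1d\ln\Exp e^{tS_d} \, ,\qquad
I(\rho)=\sup_t\big(t\rho-P(t)\big) \, .
\]
Aistleitner, Gantert, Kabluchko, Prochno and Ramanan~\cite[Theorem B, Lemma 2.3, Proposition 2.4]{agkpr} showed that this limit exists, that $S_d/d$ obeys a large deviation principle with rate function $I$, that $I(1)\le\ln2$, and that
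\begin{equation}
\label{eq:Ismall}
I(\rho)=\rho^2-\rho^3+O(\rho^4)\qquad\text{as }\rho\to0 \, .
\end{equation}
Being convex, lower semicontinuous and finite on $[0,1]$, the function $I$ is continuous there. So for $0<\rho<1$ we have $\Pr[S_d>\rho d]\ge e^{-(I(\rho)+o(1))d}$. This controls only the average of $d$ cosines. We make each of them biased by passing through a group in which they are symmetric.

\begin{lemma}
\label{lem:example}
Let $0<\rho<1$ and $\eps>0$. If $d$ is large enough, and $M$ is large enough given $d$, there is a set $A\subseteq\Z_M$ with $\ln(1/\alpha)\le(I(\rho)+\eps)d$ for which $\{1,2,4,\dots,2^{d-1}\}$ is $\rho$-large.
\end{lemma}

\begin{proof}
Choose $\rho<\rho'<\rho''<1$ with $I(\rho'')<I(\rho)+\eps$. Let $N=2^d+1$ and
\[
B=\{x\in\Z_N:S_d(x/N)\ge\rho'd\} \, .
\]
Rounding $u$ to the nearest multiple of $1/N$ changes $S_d$ by less than $\pi$, so $|B|/N\ge\Pr[S_d>\rho''d]$ for large $d$. Since $2^d\equiv-1\pmod N$, doubling permutes $B$. The mean of $\cos(2\pi2^jx/N)$ on $B$ is therefore the same for all $j$, and so is at least $\rho'$.

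Let $U$ be the union of the arcs of radius $\eta/N$ around the points $x/N$ with $x\in B$, where $\eta=(\rho'-\rho)/(2\pi)$. Its measure is $2\eta|B|/N$, and for each $j<d$ the mean of $\cos(2\pi2^ju)$ on $U$ exceeds $\rho$. Take $A=\{y\in\Z_M:y/M\in U\}$ and let $M\to\infty$.
\end{proof}

We need two more facts about $I$. The first involves the number
\[
\kappa=\sum_{k\ge1}\sin^2\frac\pi{2^k}=1.697\ldots
\]
Flipping a bit of the cube turns one character through the angle $\pi$. Flipping a binary digit of $u$ turns successive characters through $\pi,\pi/2,\pi/4,\dots$, and so costs $\kappa$ times as much bias.

\begin{lemma}
\label{lem:rate}
(a) As $\delta\to0$, we have $I(1-2\delta)\le\ln2-\kappa^{-1}\delta\ln(1/\delta)+O(\delta)$.

(b) There is a $\rho\in(0,1)$ with $I(\rho)<\frac23\rho^2$.
\end{lemma}

\begin{proof}
(a) Let $q>0$ solve $\kappa q+\pi^2q^2=\delta$. Let $z=\sum_{k\ge1}e_k2^{-k}$, where the digits $e_k$ are independent and equal to $1$ with probability $q$. Since $|\sin\pi z|\le\sum_ke_k\sin(\pi/2^k)$, we have $\Exp\sin^2\pi z\le\kappa q+\pi^2q^2$, that is, $\Exp\cos2\pi z\ge1-2\delta$.

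Let $\nu$ be the law of a number whose first $d$ digits are distributed in this way and whose other digits are fair. Its relative entropy with respect to the uniform law is $d(\ln2-h(q))$. Under $\nu$ we can couple $2^ju\bmod1$ with $z$ to within $2^{j-d}$, so $\Exp_\nu S_d\ge(1-2\delta)d-2\pi$. For $t\ge0$, Jensen's inequality now gives
\[
t(1-2\delta)-P(t)\le\ln2-h(q) \, .
\]
This also holds for $t<0$, because $P\ge0$. Finally, $h(q)\ge q\ln(1/\delta)$ and $q=\delta/\kappa+O(\delta^2)$.

(b) If there were no such $\rho$, Legendre duality would give $P(t)\le\frac38t^2$ for all $t>0$. We show that this fails at $t=1.15$. Write $e^{t\cos\theta}=\sum_ng_ne^{\mathrm{i}n\theta}$, where
\[
g_{\pm n}=\sum_{k\ge0}\frac{(t/2)^{2k+n}}{k!\,(k+n)!}\qquad(n\ge0) \, .
\]
The first five terms of these series show that $g_0,\dots,g_5$ are at least
\[
1.35897,\quad0.67543,\quad0.18430,\quad0.03439,\quad0.00486,\quad0.00055 \, .
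\]
Now $\Exp e^{tS_d}$ is the sum of $\prod_jg_{n_j}$ over the solutions of $\sum_{j<d}n_j2^j=0$. These solutions are given by $n_j=2c_{j+1}-c_j$ for integer carries with $c_0=c_d=0$. Keeping only carries in $\{-2,\dots,2\}$ gives $\Exp e^{tS_d}\ge(T^d)_{0,0}$, where $T$ is the positive $5\times5$ matrix $T_{c',c}=g_{2c'-c}$. For the vector with $v_0=1$, $v_{\pm1}=0.209$ and $v_{\pm2}=0.0083$, we get
\begin{align*}
(Tv)_0&=g_0+2g_1v_1+2g_2v_2>1.6443 \, ,\\
(Tv)_{\pm1}&=g_2+(g_1+g_3)v_1+(g_0+g_4)v_2>0.3439 \, ,\\
(Tv)_{\pm2}&=g_4+(g_3+g_5)v_1+(g_2+g_6)v_2>0.01369 \, .
\end{align*}
Thus $Tv\ge1.644\,v$. By the Perron--Frobenius theorem, $P(t)\ge\ln1.644>0.497$, whereas $\frac38t^2<0.496$.
\end{proof}

\section{Variations for groups of odd order}
\label{sec:variations}

When $|G|$ is odd, every dilate $2^k\Lambda$ is dissociated, and we can improve~\eqref{eq:chang} at all biases. We replace the chord in~\eqref{eq:chord} by a parabola, as Bennett~\cite{bennett} did for the exponential function.

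\begin{lemma}
\label{lem:parabola}
Let $Z\in[-1,1]$ be a random variable with $\Exp Z=\mu\ge0$ and $\Exp Z^2\le(1+\sigma)/2$, where $0\le\sigma\le1$. Then there is an $a\in[0,1]$ with $\Exp\ln(1+aZ)\ge\mu^2K(\mu,\sigma)$, where
\[
K(\mu,\sigma)=\int_0^1\frac{(1-\tau)\,d\tau}{(1+\mu\tau)(y-\mu\tau)}
\qquad\text{and}\qquad y=1-\frac{1-\sigma}{2(1+\mu)} \, .
\]
Moreover, $K(\mu,\sigma)\ge3/(4+2\sigma-\mu^2)$.
\end{lemma}

\begin{proof}
Since $\mu^2\le\Exp Z^2$, we have $\mu\le y$. Taylor's formula in $\mu$, with $y$ held fixed, shows that
\begin{equation}
\label{eq:closed}
\mu^2K(\mu,\sigma)=\frac{1+\mu}{1+y}\ln(1+\mu)+\frac{y-\mu}{1+y}\ln\Big(1-\frac\mu y\Big) \, .
\end{equation}
Take $a=\mu/y$ and $g(z)=\ln(1+az)$. The first claim is clear if $\mu=0$, and also if $\mu=y$, when $Z$ is constant. Otherwise, consider the quadratic that agrees with $g$ at $-1$ and is tangent to it at $y$. It lies below $g$ on $[-1,1]$ because $g'''>0$. It has the form $L(z)+c(1+z)(y-z)$, where $L$ is the line that meets $g$ at $-1$ and $y$, and $c\ge0$ because $g$ is concave. Our choice of $y$ gives $\Exp(1+Z)(y-Z)\ge0$. So $\Exp g(Z)\ge L(\mu)$, which is the right-hand side of~\eqref{eq:closed}.

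For the second claim, give $\tau$ the density $2(1-\tau)$ on $[0,1]$. The mean of $(1+\mu\tau)(y-\mu\tau)$ is then
\[
1-\frac{(1-\sigma)(3+\mu)}{6(1+\mu)}-\frac{\mu^2}6\le\frac{4+2\sigma-\mu^2}6 \, ,
\]
and we apply Jensen's inequality to the reciprocal.
\end{proof}

\begin{theorem}
\label{thm:uniform}
If $|G|$ is odd, then every dissociated set satisfies
\[
\sum_{j=1}^db(\lambda_j)^2\le\frac53\ln\frac1\alpha \, ,
\]
and every $\rho$-large set has $d\le1.59\,\rho^{-2}\ln(1/\alpha)$. With the constant $3/2$, both statements fail in every sufficiently large cyclic group.
\end{theorem}

\begin{proof}
Let $W$ be the sum on the left. Among the finitely many dilates $2^k\Lambda$, we may assume that $\Lambda$ has the largest $W$, and that $W>0$. Writing $\mu_j=b(\lambda_j)$ and $\sigma_j=b(2\lambda_j)$, we then have $\sum_j\sigma_j^2\le W$. Apply Lemma~\ref{lem:parabola} to each $\cos\theta_j$. By Lemma~\ref{lem:riesz} and the Cauchy--Schwarz inequality,
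\[
\ln\frac1\alpha\ge\sum_j\frac{3\mu_j^2}{4+2\sigma_j-\mu_j^2}
\ge\frac{3W^2}{4W+\sum_j(2\sigma_j\mu_j^2-\mu_j^4)}
\ge\frac{3W^2}{4W+\sum_j\sigma_j^2}\ge\frac{3W}5 \, .
\]

For the second bound, pass instead to the dilate with the largest average bias, say $\mu\ge\rho$. Let $Z=\cos\theta_j(x)$, where $j$ and $x\in A$ are both uniform. Then $\Exp Z=\mu$ and $\Exp Z^2\le(1+\mu)/2$, so the same two lemmas give $\ln(1/\alpha)\ge d\rho^2K(\mu,\mu)$. Here $y=\frac32-\frac1{1+\mu}$, so both factors in the denominator of the integrand are positive concave functions of $\mu$. Hence $K(\mu,\mu)$ is convex on $[0,1]$. By~\eqref{eq:closed}, its values at $\mu=0.7$, $0.75$ and $0.8$ are within $10^{-4}$ of $0.6329$, $0.6314$ and $0.6322$. By convexity it is everywhere at least $2\cdot0.6313-0.6330>1/1.59$.

The last assertion follows from Lemmas~\ref{lem:example} and~\ref{lem:rate}(b).
\end{proof}

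For small $\rho$ we can sharpen Theorem~\ref{thm:rank} if there is no $3$-torsion either. The powers of two then determine the second term.

\begin{theorem}
\label{thm:second}
If $|G|$ is prime to $6$, then every $\rho$-large set has
\[
d\le\big(1+\rho+O(\rho^2)\big)\,\rho^{-2}\ln\frac1\alpha \, .
\]
For each small $\rho$ this is attained, up to the $O(\rho^2)$ term, in every sufficiently large cyclic group.
\end{theorem}

\begin{proof}
We may assume that $\rho$ is small and that $\ln(1/\alpha)\le\rho^2d$. Let $m_k$ be the mean of $\cos k\theta_j(x)$ over $j$ and $x\in A$. Then $m_1\ge\rho$, and applying~\eqref{eq:chang} to $3\Lambda$ and $4\Lambda$ shows that $m_3$ and $m_4$ are $O(\rho)$. Use Lemma~\ref{lem:riesz} with every $a_j=2\rho$. For $k=2$ it gives
\[
\rho^2\ge2\rho m_2-\rho^2(1+m_4)-O(\rho^3) \, ,
\]
so that $m_2\le\rho+O(\rho^2)$. For $k=1$ it then gives
\[
\frac1d\ln\frac1\alpha\ge2\rho m_1-\rho^2(1+m_2)+\frac{2\rho^3}3(3m_1+m_3)-O(\rho^4)\ge\rho^2-\rho^3-O(\rho^4) \, .
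\]
Lemma~\ref{lem:example} and~\eqref{eq:Ismall} supply the matching example.
\end{proof}

We end with highly biased characters, where we use all the dilates $2^k\Lambda$ together. We weight them by $w_k=\sin^2(\pi/2^{k+1})$, so that $\sum_{k\ge0}w_k=\kappa$, and damp the weights slightly. Let
\[
\psi_\ell(y)=\min(\ell,-\ln\cos^2y) \, .
\]

\begin{lemma}
\label{lem:trig}
There is an absolute constant $C$ such that for all $0<\beta<1$, all $\ell\ge C/(1-\beta)$ and all real $\phi$,
\[
\sum_{k\ge0}\beta^kw_k\,\psi_\ell(2^k\phi)\le(\ell+C)\sin^2\phi \, .
\]
\end{lemma}

\begin{proof}
Both sides are even, have period $\pi$ and vanish at $0$, so let $0<\phi\le\pi/2$ and $s=\sin^2\phi$. Let $n\ge0$ be least with $2^n\phi\ge\pi/3$, and write $2^n\phi=\pi/2+\eta$, where $|\eta|\le\pi/6$. Concavity of the sine gives $s\ge\frac34\,4^{-n}$. Since $w_k\le\frac{\pi^2}4\,4^{-k}$, it follows that
\begin{equation}
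\label{eq:weights}
w_{n+i}\le\frac{\pi^2}3\,4^{-i}s\qquad(i\ge0) \, .
\end{equation}

For $k<n$ we have $\psi_\ell(2^k\phi)\le\tan^2(2^k\phi)\le4\sin^2(2^k\phi)\le4^{k+1}s$. If $C\ge\pi^2$, these terms contribute at most
\[
\pi^2s\,\frac{1-\beta^n}{1-\beta}\le(1-\beta^n)\,\ell s \, .
\]
The remaining terms contribute at most $\beta^n\Sigma$, where
\[
\Sigma=w_n\psi_\ell(\pi/2+\eta)+\sum_{i\ge1}w_{n+i}\,\psi_\ell(2^i\eta) \, .
\]
So it suffices to prove that $\Sigma\le(\ell+O(1))s$ for $\ell\ge\pi^2$.

Suppose first that $|\eta|\le1/\ell$. Then $|\sqrt{w_n}-\sqrt s|\le2^{-n}|\eta|\le2\sqrt s/\ell$, so the first term of $\Sigma$ is at most $(\ell+O(1))s$. Also $\psi_\ell(y)\le\ell|y|$ for all $y$, so $\psi_\ell(2^i\eta)\le2^i$, and by~\eqref{eq:weights} the other terms add up to $O(s)$.

If instead $|\eta|>1/\ell$, then $\psi_\ell(\pi/2+\eta)=O(\ln\ell)$ and $\psi_\ell(2\eta)\le\ln4$. Bounding $\psi_\ell$ by $\ell$ for $i\ge2$ and using~\eqref{eq:weights}, we get
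\[
\Sigma\le\Big(O(\ln\ell)+\frac{\pi^2}{36}\,\ell\Big)s\le(\ell+O(1))s \, . \qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:biased}
Let $|G|$ be odd, let $\Lambda$ be dissociated, and define $\delta_j$ as in~\eqref{eq:biased}.

(a) If $\delta_j\le\delta$ for all $j$, where $\delta>0$ is small, then
\[
\ln(2^d\alpha)\le d\,\Big(\frac\delta\kappa\ln\frac1\delta+O(\delta)\Big) \, .
\]
For each small $\delta$ this is attained, up to the $O(\delta)$ term, in every sufficiently large cyclic group.

(b) For every $c>1/\kappa$ there is a $C'$, depending only on $c$, such that
\[
\ln(2^d\alpha)\le\sum_{j=1}^d\delta_j(C'-c\ln\delta_j) \, .
\]
If $c<1/\kappa$, then for each $C'$ this fails in every sufficiently large cyclic group.
\end{theorem}

\begin{proof}
Fix $0<\beta<1$ and numbers $\ell_j\ge C/(1-\beta)$. Put $\eps_j=e^{-\ell_j}<1/2$ and $a_j=1-2\eps_j$. For every $y$,
\[
\frac{1+a_j\cos2y}2=(1-\eps_j)\cos^2y+\eps_j\sin^2y\ge(1-\eps_j)\max(\eps_j,\cos^2y)\ge e^{-2\eps_j-\psi_{\ell_j}(y)} \, .
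\]
With $\phi_j=\theta_j/2$, Lemma~\ref{lem:riesz} for the dilate $2^k\Lambda$ therefore gives
\[
\ln(2^d\alpha)\le\sum_j\Big(2\eps_j+\Exp_{x\in A}\psi_{\ell_j}(2^k\phi_j)\Big) \, .
\]
Average these inequalities over $k\ge0$ with weights $\beta^kw_k/\kappa_\beta$, where $\kappa_\beta=\sum_k\beta^kw_k$. Since $\Exp_A\sin^2\phi_j=\delta_j$, Lemma~\ref{lem:trig} yields
\begin{equation}
\label{eq:master}
\ln(2^d\alpha)\le\sum_j\Big(2e^{-\ell_j}+\frac{(\ell_j+C)\,\delta_j}{\kappa_\beta}\Big) \, .
\end{equation}

For (a), take every $\ell_j$ equal to $\ell=\ln(1/\delta)$, and take $\beta=1-C/\ell$. Then $\kappa_\beta\ge\kappa-(1-\beta)\sum_kkw_k=\kappa-O(1/\ell)$, and~\eqref{eq:master} is the stated bound. It is attained by Lemma~\ref{lem:example}, with $\rho=1-2\delta$ and $\eps=\delta$, together with Lemma~\ref{lem:rate}(a).

For (b), choose $\beta$ with $\kappa_\beta\ge1/c$, and take $\ell_j=\ln(1/\delta_j)+C/(1-\beta)$, letting $\ell_j\to\infty$ if $\delta_j=0$. For the last assertion we may assume that $0<c<1/\kappa$. The function $\delta(C'-c\ln\delta)$ is then increasing near $0$, so the example in (a) violates the inequality once $\delta$ is small enough.
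\end{proof}

By Theorems~\ref{thm:second} and~\ref{thm:biased}, among dissociated sets in $\Z_p$ with $p\ge5$, the powers of two give the least value of $\ln(1/\alpha)/d$ to two terms, both as $\rho\to0$ and as $\rho\to1$. We have not proved that they are extremal in between. We conjecture that they are, so that every $\rho$-large set in these groups has $\ln(1/\alpha)\ge I(\rho)\,d$. This would close the gap between $1.5$ and $1.59$ for these groups.

\end{document}
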